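# An Exact Equivalence between Fixed and Fluctuating Population Sizes under Balanced Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicator dynamics with genetic drift assumes a fixed population size. It is usually derived from the stochastic competitive Lotka-Volterra model as an approximation for large populations and weak selection. We ask whether it is ever exact. Call the rates *balanced* if all pairs of individuals compete at the same total rate and any two species have opposite invasion rates. For balanced rates and Poisson initial numbers at carrying capacity, we prove that the population is distributed at every time as a Poisson sample of the fixed-size model. This holds for any carrying capacities, selection strength and number of species. For two species with positive rates we prove a converse: no other rates admit an exact description by one diffusing variable that makes the species conditionally independent, for any smooth sampling law with exponential tails. Mutualism is therefore excluded. When all competition rates are equal, a second identity covers every initial state and determines the joint law of the extinction times. For two species, the fixation probability is then exactly Kimura's formula averaged over a beta distribution.

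## I. Introduction

Much of population genetics and evolutionary game theory describes a well-mixed population by its composition alone [1–3]. For two species, the frequency $f$ of species 1 follows replicator dynamics with genetic drift,

$$
\frac{df}{dt}=\big[\alpha_{12}(1-f)-\alpha_{21}f\big]f(1-f)+\sqrt{2\lambda f(1-f)}\;\Gamma(t). \tag{1}
$$

Here $\alpha_{ij}$ is the growth rate of species $i$ when it is rare among species $j$, $\lambda$ sets the strength of genetic drift, and $\Gamma$ is unit white noise in the Ito sense. When $\alpha_{12}=-\alpha_{21}$, species 1 fixes with Kimura's probability [1]

$$
U(f)=\frac{1-e^{-\sigma f}}{1-e^{-\sigma}},\qquad \sigma=\frac{\alpha_{12}}{\lambda}. \tag{2}
$$

Throughout, formulas at $\sigma=0$ are understood as limits.

In the competitive Lotka-Volterra model, births and deaths are separate events and the population size fluctuates. Chotibut and Nelson [4], building on Pigolotti *et al.* [5], recovered Eq. (1) from this model for equal growth rates, weak selection and large carrying capacity. They also showed that it fails to describe strong mutualism.

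Other reductions to one variable likewise require a large carrying capacity [6–8]. At finite carrying capacity, Champagnat and Lambert [9] determined the fixation probability to first order in the selection coefficients. Further results rely on weak-selection expansions within a diffusion approximation [10], or on the WKB method [11].

Chotibut and Nelson liken the step from fixed to fluctuating size to the step from a canonical to a grand canonical ensemble. In this paper we take that comparison literally. In a grand canonical ideal gas, the particle numbers are independent once the fugacities are given. Could Eq. (1) be the *exact* equation of motion for a fugacity, given which the species numbers are independent? If so, for which rates?

We find that this happens for a class of rates that we call balanced. The class includes the whole line on which Ref. [4] obtains the Moran model with selection, now with no restriction on the carrying capacity or the strength of selection. We obtain exact fixation probabilities and mean fixation times for Poisson initial numbers at carrying capacity, and an exact quasi-stationary distribution. For two species with positive rates, we then show that balance is also necessary, even if the Poisson law is replaced by any smooth family of laws with exponential tails. Finally, when all competition rates are equal, we solve the two-species fixation problem from every initial state. To our knowledge, these multispecies identities with selection, and the converse, are new.

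The tools have a long history. The Poisson representation is due to Gardiner and Chaturvedi [12]. For a *single* logistic species, its relation to a Wright-Fisher diffusion is known, including in space [13], as is the associated duality [14]. Our second identity is an algebraic relative of the weighted moment dualities used to expand Wright-Fisher transition functions [15]. Both of our identities are intertwinings in the sense of Rogers and Pitman [16].

Section II introduces the model and the balance condition. Section III presents the exact equivalence and its consequences, and Sec. IV the converse. Section V treats arbitrary initial states, and Sec. VI concludes. The proofs are given in Appendices A–C.

## II. Competitive Lotka-Volterra Model

### A. Stochastic dynamics

We use the reactions of Ref. [4], with $d\ge2$ species:

$$
S_i\xrightarrow{\mu_i}S_i+S_i,\qquad S_i+S_j\xrightarrow{\lambda_{ij}}S_j, \tag{3}
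$$

where $\mu_i>0$, $\lambda_{ii}>0$ and $\lambda_{ij}\ge0$. The numbers $\mathbf n=(n_1,\dots,n_d)$, with total $n$, form a Markov chain with generator

$$
Qh(\mathbf n)=\sum_i\mu_in_i\big[h(\mathbf n+\mathbf e_i)-h(\mathbf n)\big]+\sum_{i,j}\lambda_{ij}n_i(n_j-\delta_{ij})\big[h(\mathbf n-\mathbf e_i)-h(\mathbf n)\big]. \tag{4}
$$

The birth rates are linear, so the chain does not explode. A lone individual cannot die. We write $T$ for the first time at which at most one species is present, and say that species $i$ fixes if it is present at time $T$.

On probability generating functions, the master equation acts through the operator

$$
\mathcal M=\sum_i\mu_iz_i(z_i-1)\partial_{z_i}+\sum_{i,j}\lambda_{ij}(1-z_i)z_j\,\partial_{z_i}\partial_{z_j}. \tag{5}
$$

The carrying capacities and the invasion rates are

$$
K_i=\mu_i/\lambda_{ii},\qquad \alpha_{ij}=\mu_i-\lambda_{ij}K_j. \tag{6}
$$

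Reference [4] sets $K_1=K_2=N$ and uses the parameters $s_o=\mu_1/\mu_2-1$, $\beta_1=\alpha_{12}/\mu_1$ and $\beta_2=\alpha_{21}/\mu_2$. Mutualism means that both invasion rates are positive, and antagonism that both are negative.

### B. Balanced competition

We call the rates *balanced* if, for some $\lambda>0$ and all $i,j$ including $i=j$,

$$
\lambda_{ij}+\lambda_{ji}=2\lambda,\qquad \alpha_{ij}+\alpha_{ji}=0. \tag{7}
$$

The first condition says that every pair of individuals has lethal encounters at the same rate, although the outcome may be biased. The second says that the invasion rates define a zero-sum game. Given the first condition,

$$
\alpha_{ij}+\alpha_{ji}=\frac{(\lambda_{ij}-\lambda_{ji})(\mu_i-\mu_j)}{2\lambda}. \tag{8}
$$

For two species there are therefore two balanced families. In the *contest family*, $\lambda_{11}=\lambda_{22}=\lambda$ and

$$
\mu_1=\mu_2=\lambda N,\qquad \lambda_{12}=\lambda(1-s),\qquad\lambda_{21}=\lambda(1+s),\qquad \sigma=Ns, \tag{9}
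$$

with $|s|\le1$. This is the line $s_o=0$, $\beta_1=-\beta_2=s$ of Ref. [4]. In the *fecundity family*, the birth rates are arbitrary and

$$
\lambda_{ij}=\lambda\ \text{ for all } i,j,\qquad \sigma=K_1-K_2. \tag{10}
$$

To define the corresponding fixed-size model, we add a fictitious species $0$ that represents unused capacity, with $\alpha_{i0}=-\alpha_{0i}=\mu_i$. Let $\mathbf f(t)$ be the diffusion on the simplex $f_0+f_1+\dots+f_d=1$ with generator

$$
\mathcal W=\sum_{0\le i<j\le d}f_if_j\Big[\lambda(\partial_{f_i}-\partial_{f_j})^2+\alpha_{ij}(\partial_{f_i}-\partial_{f_j})\Big]. \tag{11}
$$

This is a Wright-Fisher diffusion. The closure of $\mathcal W$ generates a Feller semigroup, and the polynomials form a core (Ref. [17], Chap. 8, Theorem 2.8).

The drift of $f_i$ is bounded by a multiple of $f_i$, so a frequency that reaches zero stays there. On the face $f_0=0$, the process is ordinary $d$-species replicator dynamics with genetic drift. For $d=2$ it is Eq. (1).

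## III. Replicator Dynamics as an Exact Description

### A. Poisson sampling

Given $\mathbf f$, draw the species numbers independently from Poisson laws with means $K_if_i$:

$$
\Pi(\mathbf f,\mathbf n)=\prod_{i=1}^d e^{-K_if_i}\frac{(K_if_i)^{n_i}}{n_i!}. \tag{12}
$$

We say that this law is *at carrying capacity* when $f_0=0$.

**Result 1.** *Let the rates be balanced, and let $\mathbf n(0)$ have law $\Pi(\mathbf f(0),\cdot)$ for some point $\mathbf f(0)$ of the simplex. Then, for all $t\ge0$,*

$$
\Pr[\mathbf n(t)=\mathbf n]=\big\langle\Pi(\mathbf f(t),\mathbf n)\big\rangle, \tag{13}
$$

*where the average is over the diffusion (11). At carrying capacity, this diffusion is the $d$-species fixed-size model.*

Appendix A proves this result and the consequences listed below.

The contest family shows the mechanism. With $\mu=\lambda N$, the total $c_T=f_1+f_2$ obeys

$$
\frac{dc_T}{dt}=\mu c_T(1-c_T)+\sqrt{\frac{2\mu}{N}c_T(1-c_T)}\;\Gamma(t). \tag{14}
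$$

In the Fokker-Planck approximation for the actual density, the noise variance is $\mu c_T(1+c_T)/N$, which is positive at $c_T=1$ [4]. In Eq. (14) the noise vanishes there. The constraint $c_T=1$ is thus preserved exactly, and the Poisson sampling accounts for all fluctuations in population size.

### B. Fixation probability and fixation time

Consider two species with balanced rates. Start from independent Poisson numbers with means $K_1f$ and $K_2(1-f)$. Then

$$
\Pr[\text{species 1 fixes}]=(1-e^{-K_1})\,U(f). \tag{15}
$$

In the contest family, $1-e^{-N}$ is the probability that the initial population is not empty. Conditioned on that event, *the fixation probability is exactly $(1-e^{-Nsf})/(1-e^{-Ns})$, for every $N>0$ and every $|s|\le1$.*

The case $s=1$ provides a check. Species 1 then wins every encounter with species 2, so it fixes whenever it is initially present. This has probability $1-e^{-Nf}$, in agreement with Eq. (15).

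Differentiating Eq. (15) at $f=0$ gives the fixation probability of one individual of species 1 added to a Poisson number of residents with mean $K_2$:

$$
u_{\rm single}=\frac{1-e^{-K_1}}{K_1}\,\frac{\sigma}{1-e^{-\sigma}}. \tag{16}
$$

For the initial law used in Eq. (15), the mean fixation time is

$$
\langle T\rangle=\int_0^1G(f,g)\,\big(1-e^{-K_1g}\big)\big(1-e^{-K_2(1-g)}\big)\,dg, \tag{17}
$$

where

$$
G(f,g)=\frac{U(\min\{f,g\})\,\big[1-U(\max\{f,g\})\big]}{\lambda g(1-g)\,U'(g)} \tag{18}
$$

is the Green function of Eq. (1) [2].

The long-time behavior can also be found without assuming Poisson initial numbers. Let $\gamma>0$ be the lowest eigenvalue of $-\lambda f(1-f)(\partial_f^2+\sigma\partial_f)$ with absorbing ends, and let $\nu$ be the corresponding quasi-stationary density of Eq. (1) [18]. Then

$$
\pi(n_1,n_2)\propto\int_0^1\nu(f)\,\Pi(f,\mathbf n)\,df,\qquad n_1,n_2\ge1, \tag{19}
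$$

is an exact quasi-stationary distribution of the master equation, with decay rate $\gamma$. Here $f$ stands for $\mathbf f=(0,f,1-f)$. Moreover, from every initial state containing both species,

$$
\langle e^{\eta T}\rangle<\infty\quad\text{if and only if}\quad\eta<\gamma. \tag{20}
$$

Coexistence therefore decays at precisely the rate predicted by the fixed-size model.

### C. Subdivided populations

A motivation of Refs. [4,5] is the transport of populations by flows. Consider $L$ demes with the same balanced rates. Let each individual hop from deme $v$ to deme $v'$ at a species-independent rate $\omega_{vv'}$. Assume that the hopping is irreducible and incompressible, so that $\sum_{v'}\omega_{vv'}=\sum_{v'}\omega_{v'v}$.

Result 1 then holds with one Poisson factor for each species and deme. The diffusion becomes the stepping-stone model, in which $f_{iv}$ has the additional drift $\sum_{v'}\omega_{v'v}(f_{iv'}-f_{iv})$.

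For two species with Poisson initial numbers at carrying capacity in every deme,

$$
\Pr[\text{species 1 fixes}]=\big(1-e^{-LK_1}\big)\,\frac{1-e^{-\sigma F}}{1-e^{-\sigma L}},\qquad F=\sum_vf_{1v}(0). \tag{21}
$$

This does not depend on the hopping rates. Maruyama's invariance of the fixation probability under subdivision [19] is thus exact in this setting, even when most demes are empty at any given time.

## IV. Failure of Exactness for Unbalanced Rates

One might hope to reach mutualism by changing the sampling law, or by adjusting the drift and noise in Eq. (1). Some restriction is needed for this question to have content, since time itself could otherwise serve as the hidden variable. We keep only the defining feature of the ideal-gas ensemble: the two species are independent given the hidden variable.

Let $y$ range over an open interval, and let

$$
\mathcal L=A(y)\partial_y^2+B(y)\partial_y,\qquad A\ge0.
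$$

Let $P(y,z)$ and $R(y,z)$ be probability generating functions with positive means. We assume that they converge for $|z|<1+\epsilon$, for some $\epsilon>0$, and are smooth in $(y,z)$ there. We call $(\mathcal L,P,R)$ an *exact description with independent sampling* if

$$
\mathcal L\big[P(y,z_1)R(y,z_2)\big]=\mathcal M\big[P(y,z_1)R(y,z_2)\big]. \tag{22}
$$

This is the infinitesimal form of Eq. (13), with both the diffusion and the sampling laws left free.

**Result 2.** *Let $d=2$ and let all $\mu_i$ and $\lambda_{ij}$ be positive. An exact description with independent sampling exists if and only if the rates are balanced.*

The proof is in Appendix B. In the equal-capacity model of Ref. [4] with $\beta_1,\beta_2<1$, such a description exists precisely when $s_o=0$ and $\beta_1+\beta_2=0$. None exists for mutualism or antagonism, however weak, or for quasi-neutral evolution with $s_o\ne0$. This does not affect the validity of Eq. (1) as an approximation in the regime identified in Refs. [4–6].

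## V. Fixation from an Arbitrary Initial Population

When all competition rates are equal, the sampling can be reversed: we draw a frequency from the numbers.

For $\mathbf n\neq\mathbf 0$, let $\mathrm{Dir}(\mathbf n)$ be the Dirichlet law on the face $f_0=0$. It sets $f_i=0$ when $n_i=0$, and gives the remaining frequencies a density proportional to $\prod_{i:\,n_i>0} f_i^{\,n_i-1}$. Write $\Lambda\varphi(\mathbf n)$ for the average of a function $\varphi$ under this law. Let $e^{tQ}$ and $e^{t\mathcal W}$ denote the two transition semigroups.

**Result 3.** *Let $\lambda_{ij}=\lambda$ for all $i,j$, with arbitrary birth rates and any number of species. Then*

$$
e^{tQ}\Lambda=\Lambda\,e^{t\mathcal W}. \tag{23}
$$

*For every $\mathbf n\ne\mathbf 0$, the extinction times of the $d$ species in the chain started at $\mathbf n$ have the same joint law as in the fixed-size model started from $\mathrm{Dir}(\mathbf n)$.*

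The winner is assigned an infinite extinction time. The proof is in Appendix C.

For two species with $n_1,n_2\ge1$, the Dirichlet law is a beta law, whose Laplace transform is a confluent hypergeometric function. Averaging Eq. (2) gives the fixation probability from every such state:

$$
u(n_1,n_2)=\frac{1-{}_1F_1(n_1;\,n_1+n_2;\,-\sigma)}{1-e^{-\sigma}},\qquad\sigma=\frac{\mu_1-\mu_2}{\lambda}. \tag{24}
$$

Similarly, the mean fixation time is

$$
\tau(n_1,n_2)=\frac{(n-1)!}{(n_1-1)!\,(n_2-1)!}\int_0^1\!\!\int_0^1f^{\,n_1-1}(1-f)^{n_2-1}\,G(f,g)\,dg\,df. \tag{25}
$$

At $\sigma=0$, this reduces to

$$
\tau(n_1,n_2)=\frac1\lambda\Big(H_n-\frac{n_1}{n}H_{n_1}-\frac{n_2}{n}H_{n_2}\Big),\qquad H_k=\sum_{j=1}^k\frac1j. \tag{26}
$$

Equation (24) displays the role of the initial population size. Put $f=n_1/n$. For weak selection,

$$
u=f+\frac{\sigma}{2}\,f(1-f)\,\frac{n}{n+1}+O(\sigma^2),
$$

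which has the factorized form established in Ref. [9].

For $\sigma>0$, the function $U$ is strictly concave and lies above the diagonal. Jensen's inequality then gives

$$
f<u(n_1,n_2)<U(f). \tag{27}
$$

The faster-growing species thus does worse than Kimura's formula predicts at its initial frequency. This is true even for a dilute inoculum, where that species gains in frequency during the growth phase.

The difference can be large. For fixed $n_1,n_2\ge1$ and $\sigma\to\infty$, the beta integral is dominated by frequencies of order $1/\sigma$, and

$$
1-u(n_1,n_2)\sim\frac{(n-1)!}{(n_2-1)!}\,\sigma^{-n_1}. \tag{28}
$$

The slower species wins with a probability that decays as a power of $\sigma$, whereas Eq. (2) predicts exponential decay.

Result 3 also implies an exact invariance. On the face $f_0=0$, the generator $\mathcal W$ depends on the birth rates only through their differences. *Adding the same constant to all birth rates therefore leaves the joint law of the extinction times unchanged*, although it can raise the carrying capacities by any amount. Composing Eq. (23) over successive time intervals extends this to a common shift that is piecewise constant in time.

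For three or more species, a Dirichlet average transfers Wright-Fisher fixation probabilities, such as those computed in Ref. [20], to the master equation without approximation.

## VI. Conclusions

For balanced competition, the analogy with canonical and grand canonical ensembles is an identity. The fixed-size model governs the means of independent Poisson numbers, at any carrying capacity and selection strength. For two species with positive rates, no other case has an exact description with independent sampling in the sense of Sec. IV. When all competition rates are equal, the correspondence extends to every initial state and to the whole sequence of extinctions.

Two questions remain open. In the contest family with $0<|s|<1$, we have not found a closed form for the fixation probability from a prescribed state $(n_1,n_2)$. Result 2 also leaves open whether mutualism has a useful exact description in which the species remain correlated given the hidden frequency.

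## Appendix A: Poisson sampling and its consequences

### 1. Proof of Result 1

Let $\mathcal E=\exp[\sum_ix_i(z_i-1)]$, the generating function of independent Poisson numbers with means $x_i$. Since $\partial_{z_i}\mathcal E=x_i\mathcal E$ and $(z_i-1)\mathcal E=\partial_{x_i}\mathcal E$, Eq. (5) gives

$$
\mathcal M\mathcal E=\Big[\sum_ix_i\Big(\mu_i-\sum_j\lambda_{ij}x_j\Big)\partial_{x_i}+\sum_i\mu_ix_i\partial_{x_i}^2-\sum_{i,j}\lambda_{ij}x_ix_j\partial_{x_i}\partial_{x_j}\Big]\mathcal E. \tag{A1}
$$

Put $x_i=K_if_i$ and $f_0=1-\sum_{i\ge1}f_i$. Only the symmetric part of $\lambda_{ij}$ enters the last sum. By the first condition in Eq. (7), the second-order terms therefore become

$$
\lambda\sum_{i,j\ge1}f_i(\delta_{ij}-f_j)\,\partial_{f_i}\partial_{f_j}.
$$

The coefficient of $\partial_{f_i}$ is

$$
f_i\Big(\mu_i-\sum_{j\ge1}\lambda_{ij}K_jf_j\Big)=f_i\sum_{j\ge0}\alpha_{ij}f_j.
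$$

Because $\alpha_{ij}$ is antisymmetric, these terms together are $\mathcal W$ in the coordinates $f_1,\dots,f_d$. Hence $\mathcal M\mathcal E=\mathcal W\mathcal E$. Comparing powers of $\mathbf z$ gives

$$
\mathcal W\,\Pi(\mathbf f,\mathbf n)=\sum_{\mathbf n'}\Pi(\mathbf f,\mathbf n')\,Q(\mathbf n',\mathbf n), \tag{A2}
$$

where the sum has finitely many nonzero terms.

By Dynkin's formula, $p_t(\mathbf n)=\langle\Pi(\mathbf f(t),\mathbf n)\rangle$ is a nonnegative solution of the master equation with total mass one. With $q(\mathbf n)=-Q(\mathbf n,\mathbf n)$, it satisfies

$$
p_t(\mathbf n)=p_0(\mathbf n)e^{-q(\mathbf n)t}+\int_0^te^{-q(\mathbf n)(t-t')}\sum_{\mathbf n'\ne\mathbf n}p_{t'}(\mathbf n')\,Q(\mathbf n',\mathbf n)\,dt'.
$$

Iterating shows that $p_t(\mathbf n)$ is at least the probability that the chain is at $\mathbf n$ at time $t$ after at most $k$ jumps, for every $k$. The chain does not explode, so $p_t(\mathbf n)\ge\Pr[\mathbf n(t)=\mathbf n]$. Both sides sum to one, which proves Eq. (13).

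With several demes, hopping adds the terms $\omega_{vv'}(z_{iv'}-z_{iv})\partial_{z_{iv}}$ to $\mathcal M$. On $\mathcal E$ these act as $\omega_{vv'}x_{iv}(\partial_{x_{iv'}}-\partial_{x_{iv}})$. By incompressibility, their sum is the stepping-stone drift of Sec. III C. The rest of the proof is unchanged.

### 2. Fixation probabilities and mean times

We prove Eq. (21), which contains Eq. (15) as the case $L=1$.

First, $T$ is almost surely finite. If $n_v$ is the size of deme $v$, the total death rate is

$$
\lambda\sum_vn_v(n_v-1)\ge\lambda n(n/L-1).
$$

The total birth rate is at most $\bar\mu n$, where $\bar\mu=\max_i\mu_i$. The chain therefore keeps returning to a finite set of states. From each nonempty state in that set, it reaches $n=1$ with positive probability, so it eventually does so.

Next, the drift of $\sum_vf_{0v}$ is nonpositive, so every deme remains on the face $f_0=0$. Let $F(t)=\sum_vf_{1v}(t)$. Migration conserves $F$, and $\partial_f^2+\sigma\partial_f$ annihilates $e^{-\sigma f}$. Hence $e^{-\sigma F(t)}$ is a bounded martingale, and $F(t)$ converges almost surely. If $\sigma=0$, we use the martingale $F(t)$ instead.

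Result 1 gives

$$
\Pr[T>t]=\Big\langle\big(1-e^{-K_1F(t)}\big)\big(1-e^{-K_2[L-F(t)]}\big)\Big\rangle. \tag{A3}
$$

The left side tends to zero, so $F(\infty)\in\{0,L\}$. By the martingale property,

$$
\Pr[F(\infty)=L]=\frac{1-e^{-\sigma F(0)}}{1-e^{-\sigma L}}.
$$

Species 1 is present at time $t$ with probability $\langle1-e^{-K_1F(t)}\rangle$. Letting $t\to\infty$ proves Eq. (21). Integrating Eq. (A3) over time, with $L=1$, proves Eq. (17).

### 3. The quasi-stationary distribution

Call a state interior if $n_1,n_2\ge1$. At such states $\Pi(f,\mathbf n)$ vanishes for $f=0$ and $f=1$. Averaging Eq. (13) over $f(0)\sim\nu$ therefore multiplies the probability of each interior state by $e^{-\gamma t}$. The chain cannot enter the interior from outside. Hence $\pi$ is quasi-stationary, and $T$ is exponential with rate $\gamma$ when the chain starts from $\pi$.

Since $\pi$ is positive at every interior state, $\langle e^{\eta T}\rangle$ is finite from each such state when $\eta<\gamma$.

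Suppose that $\langle e^{\gamma T}\rangle$ were finite from one interior state. The interior is irreducible, so it would be finite from all of them. Choose an integer $M$ with $\lambda M\ge\bar\mu+2\gamma$, and let $V=2-M/n$. For $n>M$,

$$
QV\le\bar\mu-\lambda M\le-\gamma V.
$$

Since $1\le V\le2$ for $n\geq M$, optional stopping shows that the hitting time $T_M$ of $\{n\le M\}$ satisfies $\langle e^{\gamma T_M}\rangle\le2$ from every state. The set $\{n\le M\}$ is finite, so the strong Markov property would make $\langle e^{\gamma T}\rangle$ uniformly bounded over initial states. Its average over $\pi$ is infinite, a contradiction. This proves Eq. (20).

## Appendix B: Necessity of the balance condition

For balanced rates, restrict the identity $\mathcal W\mathcal E=\mathcal M\mathcal E$ to $f_0=0$. This gives Eq. (22) with $y=f\in(0,1)$.

Conversely, assume Eq. (22). We may shrink the interval of $y$ whenever needed.

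### 1. One species must be Poisson distributed

Put $\phi=P_z/P$ and $\psi=R_z/R$ for $0<z\le1$. Divide Eq. (22) by $PR$ and apply $\partial_{z_1}\partial_{z_2}$. Terms that depend on only one of $z_1,z_2$ disappear, leaving

$$
2A\,\phi_y(z_1)\,\psi_y(z_2)=\lambda_{12}\,[(1-z_1)\phi]'\,[z_2\psi]'+\lambda_{21}\,[z_1\phi]'\,[(1-z_2)\psi]'. \tag{B1}
$$

Primes denote derivatives in the corresponding $z$ variable.

For fixed $y$, the left side has rank at most one as a kernel in $(z_1,z_2)$. Since $\lambda_{12}\lambda_{21}\ne0$, the right side has rank two unless $[(1-z)\phi]'$ and $[z\phi]'$ are linearly dependent, or the same is true for $\psi$. Each alternative defines a closed set of $y$, so one of them holds on a subinterval. After relabeling the species, we may assume it is the first.

Integrating the linear relation shows that $\phi$ times a nonzero affine function of $z$ is constant. Since $\phi(1)>0$, we can write

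$$
\phi=\frac{x}{1-\kappa w},\qquad w=z-1, \tag{B2}
$$

where $x(y)=\phi(1)>0$ and $\kappa(y)=\phi'(1)/x$ are smooth.

Let $m(y)>0$ be the mean of $R$, and let $\ell=\ln P$. Setting $z_2=1$ in Eq. (22) gives

$$
A(\ell_{yy}+\ell_y^2)+B\ell_y=w(1+w)\big[\mu_1\phi-\lambda_{11}(\phi'+\phi^2)\big]-\lambda_{12}m\,w\phi. \tag{B3}
$$

Suppose that $\kappa(y)\ne0$ at some $y$. Near that point, $\ell=-(x/\kappa)\ln(1-\kappa w)$. Continue Eq. (B3) analytically along the real direction in which $\kappa w\to-\infty$. The left side is $O(\ln^2|w|)$, whereas the right side is $-\mu_1xw/\kappa+O(1)$. This is impossible. Hence $\kappa\equiv0$ and $P=e^{xw}$.

Define $a=\mu_1-\lambda_{11}x$. The coefficients of $w^2$ and $w$ in Eq. (B3) give

$$
Ax_y^2=xa,\qquad \mathcal Lx=x(a-\lambda_{12}m).
$$

If $x$ were constant on an interval, these equations would force $a=0$ and then $m=0$. We can therefore pass to an interval on which $x_y\ne0$ and $a\ne0$. There $a>0$, because $A\geq0$. Using $x$ as the coordinate,

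$$
\mathcal L=xa\,\partial_x^2+x(a-\lambda_{12}m)\,\partial_x. \tag{B4}
$$

### 2. The second species

Define

$$
c=\frac{\lambda_{12}+\lambda_{21}}2,\qquad p=\frac{\lambda_{21}}{2c}\in(0,1).
$$

Substitute $P=e^{x(z_1-1)}$ in Eq. (22) and divide by $P$. Writing $z$ for $z_2$, the terms of first and zeroth order in $z_1-1$ give

$$
aR_x=\tfrac12\lambda_{12}mR-c(z-p)R_z, \tag{B5}
$$

$$
\mathcal LR=z(1-z)(\lambda_{22}R_{zz}-\mu_2R_z)+\lambda_{21}x(1-z)R_z. \tag{B6}
$$

Expand $R=\sum_kr_k(x)(z-p)^k$. Since $R$ is a generating function with positive mean and $p>0$, all $r_k$ are nonnegative, and $r_0,r_1>0$. Equation (B5) reads

$$
a\,\frac{dr_k}{dx}=\big(\tfrac12\lambda_{12}m-ck\big)r_k. \tag{B7}
$$

Its solution is

$$
r_k=g_k\theta^kr_0,\qquad\theta=a^{c/\lambda_{11}},
$$

with constants $g_k\ge0$ and $g_0,g_1>0$. Also $g_2>0$. Otherwise $R$ would be linear in $z$, and only the right side of Eq. (B6) would contain a $z^2$ term.

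We now compute $\mathcal Lr_k$ in two ways. Equations (B4) and (B7) give

$$
\mathcal Lr_k=\Big[E(x)+\frac{ck(ck-\lambda_{11})\,x}{a}-ckx\Big]r_k, \tag{B8}
$$

where $E=\mathcal Lr_0/r_0$. The terms proportional to $km$ cancel, so the unknown function $m$ enters only through $E$.

On the other hand, the coefficient of $(z-p)^k$ in Eq. (B6) is

$$
\mathcal Lr_k=\mu_2(k-1)r_{k-1}-k\big[\lambda_{22}(k-1)+\mu_2(1-2p)+2cpx\big]r_k+b_k(x)\,r_{k+1}+\tilde b_k\,r_{k+2}. \tag{B9}
$$

Here $r_{-1}=0$, $b_k$ is affine in $x$, and $\tilde b_k$ is constant. Their values will not be needed.

For $k=0,1,2$, equate Eqs. (B8) and (B9) and divide by $r_k$. Subtracting the $k=0$ equation from the other two eliminates $E$:

$$
\frac{c(c-\lambda_{11})\,x}{a}=(1-2p)(cx-\mu_2)+\theta\,\Theta_1(x,\theta), \tag{B10}
$$

$$
\frac{2c(2c-\lambda_{11})\,x}{a}=2(1-2p)(cx-\mu_2)-2\lambda_{22}+\frac{\mu_2g_1}{g_2\theta}+\theta\,\Theta_2(x,\theta), \tag{B11}
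$$

where $\Theta_1$ and $\Theta_2$ are polynomials. Every term is analytic for $0<x<K_1$, so both identities extend to that whole interval.

Let $x\uparrow K_1$, so that $a$ and $\theta$ tend to zero. The right side of Eq. (B10) stays bounded, which forces $c=\lambda_{11}$. The limit of Eq. (B10) is then

$$
(1-2p)(\mu_1-\mu_2)=0. \tag{B12}
$$

Now $\theta=a$ and $cx=\mu_1-a$, so Eq. (B11) is an identity between Laurent polynomials in $a$. By Eq. (B12), its constant terms are $-2c$ on the left and $-2\lambda_{22}$ on the right. Therefore

$$
\lambda_{11}=\lambda_{22}=\tfrac12(\lambda_{12}+\lambda_{21}).
$$

Finally, $1-2p=(\lambda_{12}-\lambda_{21})/2c$. Equations (8) and (B12) thus give $\alpha_{12}+\alpha_{21}=0$, and the rates are balanced.

## Appendix C: Dirichlet sampling

Let $\lambda_{ij}=\lambda$ for all $i,j$, so that $\alpha_{ij}=\mu_i-\mu_j$. We work on the face $f_0=0$. For a monomial $\mathbf f^{\mathbf k}$ of total degree $k\ge1$,

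$$
\mathcal W\mathbf f^{\mathbf k}=\sum_i\mu_i\big(k_i\mathbf f^{\mathbf k}-k\,\mathbf f^{\mathbf k+\mathbf e_i}\big)+\lambda\Big[\sum_ik_i(k_i-1)\mathbf f^{\mathbf k-\mathbf e_i}-k(k-1)\mathbf f^{\mathbf k}\Big]. \tag{C1}
$$

Terms with a vanishing coefficient are omitted throughout.

With $(x)_j=x(x+1)\cdots(x+j-1)$, the Dirichlet moments are

$$
h_{\mathbf k}(\mathbf n)\equiv\Lambda\mathbf f^{\mathbf k}(\mathbf n)=\frac{\prod_i(n_i)_{k_i}}{(n)_k}.
$$

This formula also holds when some $n_i$ vanish. Suppressing the argument $\mathbf n$, it implies

$$
(n+k)\,h_{\mathbf k+\mathbf e_i}=(n_i+k_i)\,h_{\mathbf k}. \tag{C2}
$$

*Births.* The formula for $h_{\mathbf k}$ gives $n_ih_{\mathbf k}(\mathbf n+\mathbf e_i)=n\,h_{\mathbf k+\mathbf e_i}$. Combining this with Eq. (C2),

$$
n_i\big[h_{\mathbf k}(\mathbf n+\mathbf e_i)-h_{\mathbf k}\big]=k_ih_{\mathbf k}-k\,h_{\mathbf k+\mathbf e_i}. \tag{C3}
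$$

This is the Dirichlet average of the coefficient of $\mu_i$ in Eq. (C1). Its sum over $i$ vanishes, which is the classical martingale property of the Pólya urn.

*Deaths.* Let $n\ge2$ and $n_i\ge1$. The identities

$$
(n_i-1)_{k_i}=(n_i)_{k_i}-k_i(n_i)_{k_i-1},\qquad (n-1)_k=(n-1)(n)_{k-1}
$$

give

$$
(n-1)\big[h_{\mathbf k}(\mathbf n-\mathbf e_i)-h_{\mathbf k}\big]=k\,h_{\mathbf k}-k_ih_{\mathbf k-\mathbf e_i}.
$$

For $k_i\ge1$, Eq. (C2) also gives

$$
n_ih_{\mathbf k-\mathbf e_i}=(n+k-1)h_{\mathbf k}-(k_i-1)h_{\mathbf k-\mathbf e_i}.
$$

Multiplying the first of these two relations by $n_i$, summing over $i$ and using the second, we find

$$
\sum_in_i(n-1)\big[h_{\mathbf k}(\mathbf n-\mathbf e_i)-h_{\mathbf k}\big]=\sum_ik_i(k_i-1)h_{\mathbf k-\mathbf e_i}-k(k-1)h_{\mathbf k}. \tag{C4}
$$

This is the Dirichlet average of the coefficient of $\lambda$ in Eq. (C1). For $n=1$ both sides vanish, because there are no deaths and $\mathrm{Dir}(\mathbf n)$ is concentrated at a vertex.

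*Semigroups.* Species $i$ dies at total rate $\lambda n_i(n-1)$. Equations (C3) and (C4) therefore prove $Q\Lambda\varphi=\Lambda\mathcal W\varphi$ for every polynomial $\varphi$. Polynomials form a core and each row of $Q$ has finitely many nonzero entries, so the identity extends to the whole domain of the diffusion generator.

For $\varphi$ in that domain, $h(t,\cdot)=\Lambda e^{t\mathcal W}\varphi$ is a bounded solution of $\partial_th=Qh$. Since the chain does not explode, $h(t-t',\mathbf n(t'))$ is a bounded local martingale for $0\le t'\le t$, and hence a martingale. Thus $h(t,\cdot)=e^{tQ}\Lambda\varphi$. This proves Eq. (23) as an identity of probability kernels, so it holds for all bounded measurable $\varphi$.

*Extinction times.* Let $I_J$ denote multiplication by the indicator that the set of species present is exactly $J$, in either model. A sample from $\mathrm{Dir}(\mathbf n)$ contains the same species as $\mathbf n$ almost surely. Hence $I_J\Lambda=\Lambda I_J$. Together with Eq. (23) and $\Lambda1=1$, this gives

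$$
e^{t_1Q}I_{J_1}\cdots e^{t_rQ}I_{J_r}1=\Lambda\,e^{t_1\mathcal W}I_{J_1}\cdots e^{t_r\mathcal W}I_{J_r}1 \tag{C5}
$$

for all time increments $t_1,\dots,t_r\geq0$ and all sets $J_1,\dots,J_r$.

The set of species present therefore has the same finite-dimensional distributions in the two models. Lost species never return in either model, so the extinction times have the same joint law. This proves Result 3.
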